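# Cluster Synchronization of Finite Sets of Stochastic Matrices Is Decidable for Four Clusters and Undecidable for Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time multi-agent system that switches arbitrarily among finitely many stochastic matrices, and ask whether the agents of each prescribed cluster always agree asymptotically. For at most four clusters we give a necessary and sufficient condition. It requires no inter-cluster common influence, self-loops, symmetry or balance, and the clustering may change with the active matrix. For rational matrices it can be checked in exponential time, and in polynomial time when the number of agents is fixed. For five clusters we prove that no algorithm exists, even for five rational matrices with positive diagonals, 99 agents and a fixed clustering.

## I. Introduction

Many coordination protocols are instances of the iteration

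$$x(t)=P(t)x(t-1),\qquad t=1,2,\dots,\tag{1}$$

where $x(t)\in\mathbb R^n$ lists the states of $n$ agents and $P(t)$ is taken from a set $\mathcal P$ of stochastic matrices. Whether all agents reach agreement under every switching sequence is well understood. Building on work of Paz [1], Blondel and Olshevsky [2] characterized this property by their avoiding sets condition and showed that, for finite $\mathcal P$, it is decidable but NP-hard. Chevalier, Hendrickx and Jungers [3] extended decidability to matrices sharing an invariant polyhedron.

In cluster consensus, agreement is required only within given groups of agents [4], [5]. Han, Lu and Chen [5] call this requirement intra-cluster synchronization, and gave sufficient conditions in terms of cluster-spanning trees. Shang [6] obtained a necessary and sufficient condition for matrices with self-loops that are undirected or doubly stochastic. Both papers assume *inter-cluster common influence*, which makes the subspace of synchronized states invariant. Without it, a cluster that has reached agreement can be pulled apart again, and the contraction arguments behind these results fail. The complexity of the decision problem and the treatment of changing clusterings are raised as open directions in [6].

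We determine exactly how many clusters admit a checkable condition when all these assumptions are dropped.

- For finite $\mathcal P$ and at most four clusters, Theorem 1 gives a necessary and sufficient condition, decidable for rational matrices. Each matrix may carry its own clustering.
- For five or more clusters, Theorem 2 shows that the problem is undecidable, even with self-loops.

Our condition adjoins limits of matrix powers to $\mathcal P$. On the level of graphs, this is the Markov monoid construction of Fijalkow, Gimbert, Kelmendi and Oualhadj [7]. They proved that it captures all limiting behavior of *leaktight* probabilistic automata, which exclude vanishingly small flows between recurrent classes. Such flows do occur in our setting, and the main work is to control them by the number of clusters. Our undecidability proof starts from a theorem of Blondel and Canterini [8]. It uses a competition between rare transitions followed by a reset, an idea from the theory of probabilistic automata [9], [10], [11]. The new point is to realize this competition with only five clusters.

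## II. Preliminaries

A matrix, possibly rectangular, is *stochastic* if it is nonnegative with row sums one. Its support is the set of positions of its positive entries. For a square matrix we view the support as a directed graph. Throughout, $\mathcal P$ is a finite set of $n\times n$ stochastic matrices. Each $P\in\mathcal P$ carries a *clustering* $\mathcal C_P$, that is, a partition of $\{1,\dots,n\}$. A fixed clustering is the case where all $\mathcal C_P$ coincide.

**Definition 1.** $\mathcal P$ is a *cluster synchronization set* if, for every $x(0)$ and all $P(1),P(2),\dots\in\mathcal P$,

$$\max\{|x_i(t)-x_j(t)| : i,j\text{ in the same cluster of }\mathcal C_{P(t)}\}\to0 .$$

**Remark 1.** For a fixed clustering, this is intra-cluster synchronization [5] under arbitrary switching. The cluster consensus sets of [6] also require $x(t)$ to converge. Under the assumptions of [6] convergence is automatic, so the two notions agree there. We do not require convergence.

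As in [6], $\tau_{\mathcal C}(X)$ is half the largest $\ell_1$ distance between two rows of $X$ in the same cluster of $\mathcal C$. Let $\Sigma$ be the closure of the set of finite products from $\mathcal P$, including the identity $I$. It is compact and closed under multiplication. Every element other than $I$ has the form $PN$ with $P\in\mathcal P$ and $N\in\Sigma$.

Write $X\preceq Y$ if $\operatorname{supp}X\subseteq\operatorname{supp}Y$. This relation is preserved by products. If $Y_k\to Y$, then $Y\preceq Y_k$ for large $k$.

We use the following standard facts about a square stochastic matrix $U$ [12], [13].

- The limit $U^\omega=\lim_k U^{k\,n!}$ exists and is idempotent. Its support depends only on that of $U$. For a fixed support, its entries are rational functions, without poles, of the entries of $U$.
- Say that $U$ has *idempotent support* if $\operatorname{supp}U^2=\operatorname{supp}U$. Then $U^k\to U^\omega$, and $\operatorname{supp}U^\omega$ consists of the edges of $U$ that end at recurrent vertices.
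- An idempotent stochastic matrix $E$ of rank $r$ factors as $E=H\Pi$, where $H$ is $n\times r$, $\Pi$ is $r\times n$, both are stochastic, and $\Pi H=I$. We call $H$ a *frame* of $E$.

For such $E$ and any stochastic $X$,

$$EXE\preceq E\ \Rightarrow\ EXE=E,\qquad\quad X\preceq E\ \Rightarrow\ X(XE)=XE.\tag{2}$$

In the first case $\Pi XH\preceq I$, so $\Pi XH=I$. In the second case $XH\preceq H$, so $XH$ and $H$ agree on each row where $H$ is a unit coordinate vector. If column $j$ of $X$ is nonzero, so is column $j$ of $\Pi$, and $\Pi H=I$ makes row $j$ of $H$ such a unit vector. Hence $X(XH)=XH$.

**Lemma 1.** *The following are equivalent:*

1. *$\mathcal P$ is a cluster synchronization set.*
2. *For all $P\in\mathcal P$ and $N\in\Sigma$, every fixed vector of $PN$ is constant on the clusters of $\mathcal C_P$.*
3. *Every idempotent of the form $PN$, with $P\in\mathcal P$ and $N\in\Sigma$, satisfies $\tau_{\mathcal C_P}(PN)=0$.*

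**Proof.** Items 2 and 3 are equivalent because $(PN)^\omega$ has the form $PN'$ and fixes every fixed vector of $PN$.

Suppose $PNx=x$ and $|x_i-x_j|=3\varepsilon>0$ within a cluster of $\mathcal C_P$. Choose products $W_k$ from $\mathcal P$ with $\|PW_kx-x\|_\infty\le2^{-k}\varepsilon$. Stochastic matrices are nonexpansive in this norm, so $PW_k\cdots PW_1x$ stays within $\varepsilon$ of $x$. Thus item 1 fails.

Conversely, suppose item 1 fails. Then some trajectory has times $t_1<t_2<\cdots$ with $P(t_k)=P$ and $x(t_k)\to x$, where $x$ is not constant on the clusters of $\mathcal C_P$. A limit point of $P(t_{k+1})\cdots P(t_k+1)$ has the form $PN$ and fixes $x$. $\square$

For a stochastic matrix $X$, define

$$\delta_r(X)=\max_{|\mathcal I|=r}\ \sum_{|\mathcal J|=r}|\det X[\mathcal I,\mathcal J]|,$$

with value $0$ if $X$ has no $r\times r$ minors. This function is continuous, and it is positive exactly when $\operatorname{rank}X\ge r$.

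**Lemma 2.** *For stochastic matrices of compatible sizes:*

1. *$\delta_r(XY)\le\delta_r(X)\delta_r(Y)$ and $\delta_r(X)\le1$.*
2. *$\delta_r(X)=1$ if and only if $X$ has $r$ rows with pairwise disjoint supports.*
3. *If $X\ge c>0$ on $\operatorname{supp}Y$ and $\delta_r(X)>1-c^2$, then $\delta_r(Y)=1$.*

**Proof.** Submultiplicativity follows from the Cauchy–Binet formula. Bound each determinant by the corresponding permanent. The sum over $\mathcal J$ is then at most the probability that independent samples from the rows in $\mathcal I$ are pairwise distinct. This is at most $1-X_{ij}X_{i'j}$ for all distinct $i,i'\in\mathcal I$ and all $j$. If the rows have disjoint supports, each minor has at most one nonzero term and the sum is $1$. All claims follow. $\square$

## III. Cluster Synchronization Analysis

**Definition 2.** A *saturation* of $\mathcal P$ is a finite set $\mathcal P^*$, with $\mathcal P\subseteq\mathcal P^*\subseteq\Sigma$, such that for every finite product $U$ from $\mathcal P^*$ some idempotent in $\mathcal P^*$ has the same support as $U^\omega$.

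A saturation exists: keep adjoining a matrix $U^\omega$ whose support is not yet represented by an idempotent. This stops because there are finitely many supports. Fix a saturation, and call a finite, possibly empty, product from $\mathcal P^*$ a *word*.

### A. Approximation Lemmas

Every element of $\Sigma$ is a limit of words. We need approximations that also respect its zero entries.

**Definition 3.** A stochastic matrix $M$ is *tame* if it lies in the closed convex hull of the words $W\preceq M$.

Words are tame, and so are products and convex combinations of tame matrices. If tame matrices $M_k\preceq M$ converge to $M$, then $M$ is tame.

**Lemma 3.** *If $U$ is tame and has idempotent support, then $U^\omega$ is tame.*

**Proof.** Let $R$ be the set of recurrent vertices of $U$. No word $W\preceq U$ has an edge leaving $R$. Every vertex has an edge into $R$ in $U$, and hence in some word $W\preceq U$.

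Multiplying such words gives a word $W_0\preceq U$ in which every vertex has an edge into $R$. Indeed, if row $i$ of the current product misses $R$, take $j$ in its support and multiply on the right by a word with an edge from $j$ into $R$. Rows that already meet $R$ continue to do so.

Thus $W_0^\omega\preceq U^\omega$, and by saturation some $E\in\mathcal P^*$ satisfies $E\preceq U^\omega$. The tame matrices $U^kEU^k\preceq U^\omega$ converge to $U^\omega EU^\omega$, which equals $U^\omega$ by (2). $\square$

We will argue by downward induction on $r$ with the following statement.

> $\mathsf T(r)$: there is $\gamma\in(0,1)$ such that every $M\in\Sigma$ with $\delta_r(M)\ge\gamma$ is tame.

Note that $\mathsf T(n+1)$ holds vacuously. In Lemmas 4–7, $1\le r\le n$.

**Lemma 4.** *Assume $\mathsf T(r+1)$, with constant $\gamma$. There are a compact set $\mathcal B\subseteq\Sigma$ of tame matrices, called blocks, and $\alpha\in(0,1]$ with the following properties.*

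1. *Every block $B$ satisfies $\delta_{r+1}(B)\le\gamma$.*
2. *For every block $B$ there is a tame $Y$ with $B\ge\alpha$ on $\operatorname{supp}Y$, such that $Y$ is the product of an $n\times r$ and an $r\times n$ stochastic matrix.*
3. *Let $\mathcal L$ be the set of limits of products of blocks whose lengths tend to infinity. Every $M\in\Sigma$ is tame or equals $TL$, with $T\in\Sigma$ tame and $L\in\mathcal L$.*

**Proof.** Put

$$\mathcal N=\{I\}\cup\{N\in\Sigma:\delta_{r+1}(N)\ge\gamma\},\qquad \mathcal B_0=\{PN:P\in\mathcal P,\ N\in\mathcal N,\ \delta_{r+1}(PN)\le\gamma\}.$$

Both are compact sets of tame matrices. Read a product from $\mathcal P$ from the right, cutting whenever the current nonempty piece has $\delta_{r+1}\le\gamma$. This writes it as an element of $\mathcal N$ times a product from $\mathcal B_0$.

By Ramsey's theorem there is $h$ such that any $h$ consecutive stochastic $n\times n$ matrices contain a nonempty consecutive subproduct with idempotent support. To see this, color each interval by the support of its product and take a monochromatic triangle. Let $\mathcal B$ consist of the products of $h$ elements of $\mathcal B_0$.

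Item 1 is clear. Each product from $\mathcal P$ is a member of a fixed compact set of tame matrices in $\Sigma$, times a product of blocks. Item 3 follows by passing to a subsequence on which the number of blocks is constant or tends to infinity.

Write a block as $B=AUD$, with $U$ a subproduct as above. Then $Y=AU^\omega D\preceq B$ is tame by Lemma 3. Since $\delta_{r+1}(U)<1$, the idempotent $U^\omega$ has rank at most $r$. This gives the factorization, after padding the left factor with zero columns and the right factor with stochastic rows if necessary. The same $Y$, with some positive lower bound, serves for a neighborhood of $B$. Compactness gives a uniform $\alpha$. $\square$

The set $\mathcal L$ is closed, and its members have rank at most $r$. By compactness, each $L\in\mathcal L$ can be written both as $BL'$ and as $L''B'$, with $B,B'\in\mathcal B$ and $L',L''\in\mathcal L$.

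**Lemma 5.** *If $\mathsf T(r+1)$ holds, then every $M\in\Sigma$ with $\delta_r(M)=1$ is tame.*

**Proof.** By Lemma 4 it suffices to treat $L\in\mathcal L$ with $\delta_r(L)=1$.

*Step 1: some tame matrix is $\preceq L$.* Let $X=B_1\cdots B_q$ be a product of blocks. Let $Y_s=H_s\Pi_s$ be the factorized matrix that Lemma 4 attaches to $B_s$, and put $c=\alpha^2/n$. We claim that

$$\delta_r(X)>1-(c\alpha)^2\quad\Longrightarrow\quad X\ge c\ \text{ on }\operatorname{supp}(Y_1\cdots Y_q).\tag{3}$$

This is clear for $q=1$. For $q\ge2$, induction applied to $B_1\cdots B_{q-1}$ gives $X\ge c\alpha$ on the support of $Y_1\cdots Y_q$. Write this last product as $H_1Q\Pi_q$, where $Q$ is $r\times r$ and stochastic.

For each $a\le r$, choose successively indices $k$, $l$ and $\varphi(a)$ with

$$(\Pi_1)_{ak}>0,\qquad (B_2\cdots B_{q-1})_{kl}\ge1/n,\qquad (H_q)_{l\varphi(a)}>0 .$$

Let $\Phi$ be the stochastic matrix with $\Phi_{a\varphi(a)}=1$. If $(H_1)_{ia}>0$ and $(\Pi_q)_{\varphi(a)j}>0$, then $(B_1)_{ik}\ge\alpha$ and $(B_q)_{lj}\ge\alpha$. Hence $X\ge c$ on $\operatorname{supp}(H_1\Phi\Pi_q)$.

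It follows that $X\ge c\alpha$ on the support of $H_1\frac{Q+\Phi}2\Pi_q$. By Lemma 2, $\delta_r(\frac{Q+\Phi}{2})=1$, so $\frac{Q+\Phi}2$ is a permutation matrix. This forces $Q=\Phi$ and proves (3).

Apply (3) to products converging to $L$, along a subsequence on which $\operatorname{supp}(Y_1\cdots Y_q)$ is constant. This completes Step 1.

*Step 2: $L$ is tame.* Write $L=A_kL_kD_k$, where $A_k,D_k$ are products of $k$ blocks and $L_k\in\mathcal L$. Then $\delta_r(L_k)=1$, so Step 1 gives a tame $Z_k\preceq L_k$. Pass to a subsequence on which $A_k,L_k,Z_k,D_k$ converge to $A,L_\infty,Z,D$. The tame matrices $A_kZ_kD_k\preceq L$ converge to $L'=AZD\preceq L$. It remains to show $L'=L$.

The matrices $A$ and $D$ have rank at most $r$, and $L=AL_\infty D$ has rank $r$. So the row and column spaces of $L'$ lie in those of $L$. Let $\mathcal I$ index $r$ rows of $L$ with disjoint supports. They form a basis of its row space.

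For $i\in\mathcal I$, row $i$ of $L'$ is a combination of these rows, is supported within row $i$ of $L$, and sums to one. It therefore equals row $i$ of $L$. A vector in the column space of $L$ is determined by its coordinates in $\mathcal I$, so $L'=L$. $\square$

To pass from $\delta_r=1$ to $\delta_r$ close to $1$, we study how frames move. For a frame $H$ of a rank-$r$ idempotent $E=H\Pi\in\Sigma$, define its *component*

$$\mathcal G=\{G\in\Sigma H: H\in\Sigma G\}.$$

Components have three elementary properties.

**(G1)** *If $G\in\mathcal G$, $G'\in\Sigma H$ and $G'\preceq G$, then $G'\in\mathcal G$.* Indeed, if $N'G=H$, then $\Pi N'G'\preceq I$, so $EN'G'=H$.

**(G2)** *Each $G\in\mathcal G$ is a frame of a rank-$r$ idempotent $E_G=G\Pi_G\in\Sigma$. Moreover $G\Pi\in\Sigma$ and $\delta_r(G\Pi)=1$.* If $G=NH$ and $N'G=H$, take $\Pi_G=\Pi N'$. Then $E_G=NEN'$, $G\Pi=NE$ and $N'G\Pi=E$.

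**(G3)** *There are finitely many components.* Frames $H,H'$ of idempotents $E,E'\in\Sigma$ with $\operatorname{supp}H=\operatorname{supp}H'$ satisfy $EH'=H$ and $E'H=H'$. So they have the same component.

The next lemma is where the number of clusters will matter.

**Lemma 6.** *Assume $\mathsf T(r+1)$, and suppose every rank-$r$ idempotent in $\Sigma$ has at most $r+1$ distinct rows. Then each component $\mathcal G$ has a finite subset $\mathcal V$ with $\mathcal G\subseteq\operatorname{conv}\mathcal V$.*

**Proof.** Let $G\in\mathcal G$. Since $G=E_GG$, it has at most $r+1$ distinct rows. Since $\delta_r(G)=1$, all $r$ unit vectors occur among them. Hence *all non-unit rows of $G$ are equal*.

Suppose a word $U$ satisfies $\operatorname{supp}UG=\operatorname{supp}G$. We claim that either $UG=G$, or

$$UG=aG+(1-a)G^*,\qquad 0\le a<1,\tag{4}$$

where $G^*\in\mathcal G$ depends only on $U$ and $\operatorname{supp}G$.

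Let $\mathcal J$ index the non-unit rows of $G$. If $\mathcal J$ is empty, then $UG=G$. Otherwise, every $U^kG$ has the support of $G$ and lies in $\mathcal G$ by (G1). It is therefore determined by its common row $\lambda_k$ on $\mathcal J$. Reading row $i=\min\mathcal J$ gives

$$\lambda_{k+1}=a\lambda_k+b,\qquad a=\sum_{j\in\mathcal J}U_{ij},$$

where $b\ge0$ has sum $1-a$ and depends only on $U$ and $\operatorname{supp}G$. If $a=1$, then $UG=G$. If $a<1$, then (4) holds with $G^*=\lim_kU^kG$. This matrix has row $b/(1-a)$ on $\mathcal J$ and lies in $\mathcal G$ by (G1). The claim is proved.

Put $\ell=2^{nr}$. Let $\mathcal S$ be the finite set consisting of $H$ and all $G^*$ arising from words of length at most $\ell$. Let $\mathcal V$ consist of those $WG_0$ that lie in $\mathcal G$, where $G_0\in\mathcal S$ and $W$ is a word of length less than $\ell$.

We show by induction on the length of $W$ that $G_0\in\mathcal S$ and $WG_0\in\mathcal G$ imply $WG_0\in\operatorname{conv}\mathcal V$. All intermediate images of $G_0$ lie in $\mathcal G$, by its definition. If $W$ has length at least $\ell$, two of the first $\ell+1$ images have equal supports. So $W=W_2UW_1$, where $U$ has length between $1$ and $\ell$ and the claim applies to $G=W_1G_0$. Thus $WG_0$ equals $W_2W_1G_0$, or is a convex combination of it and $W_2G^*$. Each term of positive weight lies in $\mathcal G$ by (G1) and involves a shorter word. This completes the induction.

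Finally let $G\in\mathcal G$. By (G2) and Lemma 5, $G\Pi$ is tame. So $G=G\Pi H$ is in the closed convex hull of matrices $WH\preceq G$, with $W$ a word. These lie in $\mathcal G$ by (G1), and hence in the closed set $\operatorname{conv}\mathcal V$. $\square$

**Lemma 7.** *Under the hypotheses of Lemma 6, $\mathsf T(r)$ holds.*

**Proof.** *Step 1: exits.* Fix a set $\mathcal V$ for each component $\mathcal G$, and an idempotent $E_G$ for each $G\in\mathcal V$. Call $F=PE_G$ an *exit* if $P\in\mathcal P$, $G\in\mathcal V$ and $PG\notin\mathcal G$. There are finitely many exits by (G3), and they are tame by Lemma 5.

For $N\in\Sigma$ we have $FNF=PG\,Q\,\Pi_G$, where $Q=\Pi_GNPG$. If $\delta_r(FNF)=1$, then $Q$ is a permutation matrix. In that case $(E_GNP)^kG=GQ^k=G$ for some $k\ge1$, contradicting $PG\notin\mathcal G$. By compactness there is $\theta\in(0,1)$ with

$$\delta_r(FNF)\le\theta\quad\text{for all exits }F\text{ and all }N\in\Sigma.\tag{5}$$

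*Step 2: splitting at the first exit.* We claim that each $M\in\Sigma$ with $\delta_r(M)>0$ is a finite convex combination of tame matrices and of matrices

$$NFT,\qquad N,T\in\Sigma,\quad\delta_r(N)\ge\delta_r(M),\quad F\text{ an exit},\quad T\text{ tame}.\tag{6}$$

Suppose $M$ is not tame. By Lemma 4, there are blocks $B_1,B_2,\dots$ with $M=M_kD_k$ for every $k$, where $D_k=B_k\cdots B_1$ and $M_k\in\Sigma$. A diagonal argument gives $k_1<k_2<\cdots$ for which the following limits exist:

$$M'=\lim_jM_{k_j},\quad D=\lim_jD_{k_j},\quad X_j=\lim_iB_{k_i}\cdots B_{k_j+1},\quad E=\lim_jX_j .$$

For $i>j$ we have $X_j=X_iB_{k_i}\cdots B_{k_j+1}$. Hence $X_j=EX_j$ and $E=E^2$. Similarly $D=X_jD_{k_j}$ gives $D=ED$.

Thus $M=M'ED$. Since $E\in\mathcal L$ and $\delta_r(M)>0$, the idempotent $E=H\Pi$ has rank $r$, and it is tame by Lemma 5. For large $j$ we have $E\preceq X_j$, so $ED_{k_j}\preceq D$. These tame matrices converge to $D$, so $D$ is tame.

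Let $\mathcal G$ be the component of $H$. For any product $W$ from $\mathcal P$ and any $G_0\in\mathcal G$, the matrix $WG_0$ lies in the convex hull of

$$\mathcal V\ \cup\ \{NPG: G\in\mathcal V,\ P\in\mathcal P,\ PG\notin\mathcal G,\ N\in\Sigma,\ \delta_r(N)\ge\delta_r(W)\}.$$

This follows by induction on the length of $W$. Write $W=W'P$ and expand $G_0$ over $\mathcal V$. Keep the terms $W'PG$ with $PG\notin\mathcal G$, and apply the induction hypothesis to the others, using $\delta_r(W')\ge\delta_r(W)$.

By Carathéodory's theorem and compactness, the same statement holds for $W=M'$. Take $G_0=H$ and multiply on the right by $\Pi D$. The resulting terms are $T=G\Pi D$, which is tame by (G2) and Lemma 5, and $NPG\Pi D=N(PE_G)T$. This proves the claim.

*Step 3: iteration.* Apply Step 2 repeatedly to the left factor $N$ in (6), until each remaining term of that form contains some exit twice. By (5), $M$ is a finite convex combination of tame matrices and of matrices

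$$NZ,\qquad N\in\Sigma,\quad\delta_r(N)\ge\delta_r(M),\quad Z\text{ tame},\quad\delta_r(Z)\le\theta.\tag{7}$$

Consider all matrices $(X+Y)/2$, where $Y$ is stochastic and $X$ is a convex combination of stochastic matrices with $\delta_r\le\theta$. They form a compact set, and none has $r$ rows with disjoint supports. Choose $\gamma'<1$ larger than the maximum of $\delta_r$ on this set.

If $\delta_r(M)\ge\gamma'$, the terms (7) must have total weight less than $1/2$. Their left factors again satisfy $\delta_r(N)\ge\gamma'$, so we can expand them in the same way. After $k$ rounds,

$$M=(1-p_k)T_k+p_kY_k,\qquad p_k\le2^{-k},$$

with $T_k$ tame and $Y_k$ stochastic. Then $T_k\preceq M$ and $T_k\to M$, so $M$ is tame. $\square$

### B. Returning Sets Condition

**Theorem 1.** *Let $\mathcal P$ be a finite set of $n\times n$ stochastic matrices, each carrying a clustering with at most four clusters, and let $\mathcal P^*$ be any saturation. Then $\mathcal P$ is a cluster synchronization set if and only if*

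$$EPWE\preceq E\quad\Longrightarrow\quad\tau_{\mathcal C_P}(PWE)=0\tag{8}$$

*for every idempotent $E\in\mathcal P^*$, every $P\in\mathcal P$ and every word $W$. For rational input of bit length $s$, this can be decided in time $2^{O(n^3)}s^{O(1)}$.*

**Remark 2.** The premise of (8) is combinatorial. It says that $PW$ sends each recurrent class of $E$ to vertices from which $E$ leads only back to that class. The classes thus travel around mutually avoiding set cycles, as in [2], [6]. Such cycles are now allowed, provided they satisfy the linear equations in the conclusion.

We give an example and a consequence before the proof.

**Example 1.** Periodic switching does not detect every failure. Take agents $z,o,a,m$ with clusters $\{z,o\},\{a\},\{m\}$. We name states after their agents. Updates are simultaneous, and unlisted states do not change. Let $\mathcal P=\{R,J\}$, where

$$R:\ m\leftarrow\tfrac{m+a}2,\ \ o\leftarrow\tfrac{o+z}2;\qquad J:\ a\leftarrow\tfrac{a+m}2,\ \ m\leftarrow\tfrac{m+z}2,\ \ o\leftarrow\tfrac{o+a}2 .$$

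Under a periodic sequence containing $J$, all states tend to $z$. Under $R$ alone, $o$ tends to $z$. However, $E=R^\omega$ satisfies $EJE\preceq E$, and rows $o$ and $z$ of $JE$ differ. So $\mathcal P$ is not a cluster synchronization set.

**Corollary 1.** *Fix the graphs of the matrices in $\mathcal P$ and their clusterings, each with at most four clusters. Among the stochastic weights with these graphs, those giving a cluster synchronization set are the common zeros of finitely many polynomials. In particular, either all weights work or almost none do.*

**Proof.** The choices made in building $\mathcal P^*$, and the premise of (8), depend only on supports. Thus (8) asks for a fixed family of rational functions of the weights to vanish. Clear denominators and apply Hilbert's basis theorem. $\square$

**Proof of Theorem 1.** *Necessity.* If $EPWE\preceq E$, then $PWE$ is idempotent by (2). Lemma 1 applies. This direction holds for any number of clusters.

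*Sufficiency.* Assume (8) and $n\ge2$. We first show that, for every word $W$, the fixed vectors of $U=PW$ are constant on the clusters of $\mathcal C_P$. Take an idempotent $E\in\mathcal P^*$ with the support of $U^\omega$. For $k\ge1$,

$$EU^{k\,n!}E\preceq U^\omega U^{k\,n!}U^\omega=U^\omega\preceq E .$$

By (8) and a passage to the limit, $\tau_{\mathcal C_P}(U^\omega E)=0$. Since $U^\omega EU^\omega=U^\omega$ by (2), also $\tau_{\mathcal C_P}(U^\omega)=0$. The assertion follows.

Next suppose $\mathsf T(r+1)$ holds, and let $F=PN$, with $N\in\Sigma$, be an idempotent of rank at least $r$. Then $F=P(NF)$ and $\delta_r(F)=1$, so $NF$ is tame by Lemma 5. Hence $F=P(NF)F$ is in the closed convex hull of matrices $PWF$, where $W$ is a word with $PW\preceq F$. By (2), the columns of $PWF$ are fixed by $PW$, so they are constant on clusters. We have shown:

$$\mathsf T(r+1)\ \Longrightarrow\ \tau_{\mathcal C_P}(PN)=0\ \text{ for every idempotent }PN\text{ of rank}\ge r.\tag{9}$$

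Let $3\le r\le n$ and assume $\mathsf T(r+1)$. By (9), a rank-$r$ idempotent in $\Sigma$ other than $I$ has at most $4\le r+1$ distinct rows. The bound $r+1$ is trivial for $I$. Lemma 7 therefore gives $\mathsf T(r)$.

Starting from $\mathsf T(n+1)$, we reach $\mathsf T(3)$. Now (9) with $r=2$ covers all idempotents of rank at least two, and those of rank one have identical rows. Lemma 1 completes the proof of sufficiency.

*Computing a saturation.* Put $\mathcal P_0=\mathcal P$, and let $\mathcal S_j$ be the set of supports of products from $\mathcal P_j$. For each such support, breadth-first search finds a product $U$ of length at most $2^{n^2}$. Adjoin these matrices $U^\omega$ to obtain $\mathcal P_{j+1}$. We show that $\mathcal P_n$ is a saturation by counting strong components, as is done for the Markov monoid [7].

For $U$ with idempotent support, let $c(U)\ge1$ be the number of strong components containing a loop. For each edge $(k,l)$ there is a looped vertex $j$ with edges $(k,j)$ and $(j,l)$, because a long path from $k$ to $l$ repeats a vertex. This has two consequences.

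- If $\operatorname{supp}U^\omega\ne\operatorname{supp}U$, some looped vertex is transient, so $c(U^\omega)<c(U)$.
- If $U=AFD$ and $F$ also has idempotent support, then $c(U)\le c(F)$. Indeed, each loop of $U$ can be routed through a looped vertex of $F$, and loops routed through the same component of $F$ lie in one component of $U$.

We claim that if a product $U$ from $\mathcal P_j$ has $\operatorname{supp}U^\omega\notin\mathcal S_j$, then $c(U^\omega)<n-j$. Replacing $U$ by a power, assume it has idempotent support. The case $j=0$ follows from the first consequence.

For $j\ge1$ we have $\operatorname{supp}U\notin\mathcal S_{j-1}$. So $U$ has a factor $X^\omega$ with support outside $\mathcal S_{j-1}$, where $X$ is a product from $\mathcal P_{j-1}$. By induction, $c(U^\omega)<c(U)\le c(X^\omega)\le n-j$, proving the claim.

Taking $j=n-1$ gives $\mathcal S_n=\mathcal S_{n-1}$, so $\mathcal P_n$ is a saturation. Each $U^\omega$ is computed from $U^{n!}$ by solving linear systems, so a round multiplies bit lengths by $2^{O(n^2)}$.

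*Testing (8).* Start from $I$ and repeatedly multiply retained words by elements of $\mathcal P^*$. Retain a new word if it is linearly independent of the retained words with the same support. At most $n^22^{n^2}$ words are retained. By induction on length, every word is a linear combination of retained words with its own support.

The premise of (8) depends only on $\operatorname{supp}W$, and its conclusion is linear in $W$. So it suffices to test the retained words. The total time is $2^{O(n^3)}s^{O(1)}$. $\square$

### C. Five Clusters

With five clusters, the induction above stops at $\mathsf T(4)$ and leaves idempotents of rank two uncontrolled. We now show that no other algorithm can succeed.

**Theorem 2.** *It is undecidable whether five given $99\times99$ rational stochastic matrices with positive diagonals form a cluster synchronization set, for a fixed clustering with five clusters. For every $K\ge5$, the same holds with $K$ clusters and $94+K$ agents.*

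Let $A_1,\dots,A_h$ be nonnegative $d\times d$ matrices. Choose a rational $p\in(0,1)$ with $p\|A_i\|_\infty<1$ for all $i$. Take $d+5$ agents, clustered as

$$\{z\},\quad\{a\},\quad\{v\},\quad\{u\},\quad\{m,y_1,\dots,y_d\}.$$

A bar denotes the mean of the entries of a vector. With the conventions of Example 1, let $\mathcal P=\{R_1,\dots,R_h,S,J\}$, where

$$
\begin{aligned}
R_i:\quad& v\leftarrow a+p^2(v-a),\quad u\leftarrow m+p(u-m),\quad y\leftarrow m\mathbf 1+pA_i(y-m\mathbf 1);\\
S:\quad& a\leftarrow\tfrac{a+v}2,\quad v\leftarrow\tfrac{v+m}2,\quad m\leftarrow\tfrac{3m+\bar y}4,\quad u\leftarrow\tfrac{m+\bar y+u+a}4,\quad y_j\leftarrow\tfrac{m+\bar y+y_j+u}4;\\
J:\quad& a\leftarrow\tfrac{a+m}2,\quad v\leftarrow\tfrac{v+z}2,\quad m\leftarrow\tfrac{m+z}2,\quad u\leftarrow\tfrac{u+z}2,\quad y_j\leftarrow\tfrac{y_j+3z}4 .
\end{aligned}
$$

These matrices are stochastic, and they have positive diagonals if the $A_i$ do.

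The update $J$ splits the large cluster. It can do so indefinitely, by an amount that does not tend to zero, only if $m$ can be brought back to $a$ while $a$ barely moves. The decay rates $p$ and $p^2$ make this possible exactly when the products of the $A_i$ are unbounded.

**Lemma 8.** *$\mathcal P$ is a cluster synchronization set if and only if the set of all products of $A_1,\dots,A_h$ is bounded.*

**Proof.** Put $g=a-m$, $V=a-v$, $U=u-m$ and $Y=y-m\mathbf 1$. Then

$$
\begin{aligned}
R_i&:(g,V,U,Y)\mapsto(g,\ p^2V,\ pU,\ pA_iY),\\
S&:(g,V,U,Y)\mapsto\Big(g-\tfrac V2-\tfrac{\bar Y}4,\ \tfrac g2,\ \tfrac{U+g}4,\ \tfrac{Y+U\mathbf 1}4\Big).
\end{aligned}
$$

The matrices $R_i$ fix $a$ and $m$. The matrix $S$ lowers $a$ by $V/2$ and raises $m$ by $\bar Y/4$.

Without $J$, the agents other than $z$ form a closed subsystem, which we call the core. For any product $W$ of the $R_i$, column $m$ of $SWS$ is positive on the core. Indeed, rows $v$ and $m$ of $WS$ have positive entries in that column, and under $S$ every core agent gives positive weight to $v$ or $m$.

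Consider a trajectory without $J$, started from $a=1$ and all other states $0$. Let a subscript $k$ denote values just before the $k$th use of $S$. Suppose $\ell_k$ matrices $R_i$ were applied since the previous use of $S$, or since the start. Put $\rho_k=p^{\ell_k}$, and let $B_k$ be the corresponding product of the $A_i$. Then $g_1=1$, $V_1=\rho_1^2$, $U_1=0$, $Y_1=0$, and for $k\ge2$,

$$V_k=\tfrac12\rho_k^2g_{k-1},\quad U_k=\tfrac14\rho_k(U_{k-1}+g_{k-1}),\quad Y_k=\tfrac14\rho_kB_k(Y_{k-1}+U_{k-1}\mathbf 1).\tag{10}$$

*Unbounded products.* Choose a product $B$ for which $\sigma=\overline{B\mathbf 1}$ is large. Use it in every round, so that $B_k=B$ and $\rho_k=\rho$. By the positive column, the powers of the matrix of one round converge geometrically, and their core rows tend to a common probability vector $\pi$.

Write $\hat g=\sum_{k\ge1}g_k$, and similarly for $V,U,Y$. These series converge. Summing (10) gives

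$$\hat V=\rho^2\Big(1+\frac{\hat g}2\Big),\qquad\hat U=\frac{\rho\,\hat g}{4-\rho},\qquad\hat Y=\hat U\sum_{l\ge1}\Big(\frac{\rho B}4\Big)^l\mathbf 1 .$$

Thus $\hat Y$ has mean $\kappa\hat g$ with $\kappa\ge\rho^2\sigma/16$. As $g$ goes from $1$ to $0$,

$$1=\frac{\hat V}2+\frac{\kappa\hat g}4=\frac{\rho^2}2+\frac{(\rho^2+\kappa)\hat g}4 .$$

So $0<\hat g\le4/\kappa$, and

$$1-\pi_a=\frac{\hat V}2\le\frac{\rho^2}2+\frac{16}\sigma .$$

Let $\sigma\to\infty$. The length of $B$ then tends to infinity, so $\rho\to0$ and $\pi_a\to1$. Hence $\Sigma$ contains the matrix $F$ that fixes $z$ and copies $a$ to all other agents.

Put $x=J(\mathbf 1-e_z)$. Since $x_a=1$ and $x_z=0$, we have $JFx=x$. But $x_m=1/2$ and $x_{y_j}=1/4$. By Lemma 1, $\mathcal P$ is not a cluster synchronization set.

*Bounded products.* Let $\beta\ge1$ bound the $\infty$-norms of all products, and put $\varepsilon=1/(4\beta)$. We first show that $m\le1-\varepsilon$ along every trajectory of the kind described by (10). All states lie in $[0,1]$, so $|g|\le1$. By induction, $|U|\le1/3$ and $\|Y\|_\infty\le1/9$ at all times. Hence $|U_k|\le\rho_k/3$.

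Suppose $m$ eventually exceeds $1-\varepsilon$. Let the $q$th use of $S$ be the first that brings $m$ above $1/4$. The largest state never increases, so it exceeds $1-\varepsilon\ge3/4$ up to and including that step. During this period $m$, $u$ and the $y_j$ are at most $\frac14+\frac1{36}+\frac13<\frac34$.

As long as $V\ge0$, the largest state is therefore $a$. This gives $g_k\ge1/2$ before the next use of $S$, which in turn keeps $V\ge0$. By induction, $a>1-\varepsilon$ throughout the period and $g_k\ge1/2$ for $k\le q$. Consequently

$$\sum_{k\le q}\rho_k^2\le4\sum_{k\le q}V_k<8\varepsilon .$$

Unrolling (10) and using $\|B_k\cdots B_{j+1}\|_\infty\le\beta$ gives

$$\sum_{k\le q}\|Y_k\|_\infty\le\frac\beta3\sum_{j<k\le q}4^{j-k}\rho_j\rho_k\le\frac\beta9\sum_{k\le q}\rho_k^2<\frac29 ,$$

where the second inequality uses $2\rho_j\rho_k\le\rho_j^2+\rho_k^2$. So $m<1/18$ after the $q$th use of $S$, a contradiction. We conclude that

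$$W_{ma}\le1-\varepsilon\quad\text{for every product }W\text{ of }R_1,\dots,R_h,S.\tag{11}$$

Now take an arbitrary trajectory, and subtract a constant so that $z=0$. Suppose $\|x\|_\infty\le\mu$ just before a use of $J$. Just after it, all states except $a$ have modulus at most $\mu/2$. By (11), $|m|\le(1-\varepsilon/2)\mu$ just before the next use of $J$. After that use, $\|x\|_\infty\le(1-\varepsilon/4)\mu$. Hence $x(t)\to0$ if $J$ occurs infinitely often.

Otherwise we may assume that $J$ never occurs, and we must show $Y\to0$. Each $R_i$ contracts $U$ and $Y$ by a factor less than one. There are three cases.

- If $S$ occurs finitely often, this contraction gives $Y\to0$.
- If $S$ occurs infinitely often and $\ell_k\to\infty$, then $U_k\to0$ and $Y_k\to0$. So the values of $Y$ just after $S$ tend to zero, and hence so do those in between.
- In the remaining case, one fixed product $SWS$ occurs infinitely often. Its positive column forces consensus on the core.

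This proves the lemma. $\square$

**Proof of Theorem 2.** It is undecidable whether the products of two nonnegative rational $47\times47$ matrices $M_1,M_2$ are bounded [8]. To obtain positive diagonals we use the doubling construction of Shevchenko, Liu and Liu [14]. Put

$$Q_i=\begin{pmatrix}0&0\\M_i&I\end{pmatrix}\ (i=1,2),\qquad Q_3=\begin{pmatrix}I&I\\0&0\end{pmatrix},\qquad A_i=\frac{I+Q_i}2\ (i=1,2,3).$$

If the products of $M_1,M_2$ are bounded, both matrices are nonexpansive in some norm $\|\cdot\|$. All $Q_i$ and $A_i$ are then nonexpansive in the norm $(x,x')\mapsto\|x\|+\|x'\|$, so the products of the $A_i$ are bounded.

Conversely, each $Q_i$ is idempotent, so $A_i^k\to Q_i$. Also $Q_3Q_i$ maps $(x,0)$ to $(M_ix,0)$ for $i=1,2$. So bounded products of the $A_i$ imply bounded products of $M_1,M_2$.

Lemma 8 with $h=3$ and $d=94$ now gives five matrices on $99$ agents. For $K>5$, add $K-5$ isolated agents, each forming its own cluster. $\square$

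**Example 2.** Take $h=d=1$, $p=1/4$ and $A_1=(\lambda)$ with $0<\lambda<4$. This gives three matrices on six agents, with positive diagonals and graphs independent of $\lambda$. By Lemma 8, they form a cluster synchronization set exactly when $\lambda\le1$. So the algebraic description in Corollary 1 fails for five clusters.

Condition (8), for a saturation chosen from the graphs alone, is a family of rational identities in $\lambda$. It holds for $\lambda\le1$ by necessity, and hence for all $\lambda\in(0,4)$. Thus (8) is already insufficient for six agents in five clusters.

## IV. Conclusions

For finite sets of rational stochastic matrices under arbitrary switching, cluster synchronization is decidable with up to four clusters and undecidable with five or more. The threshold comes from frames of rank three. With four clusters, such a frame has at most one distinct non-unit row, and the convex hull of its component is a polytope. A fifth cluster permits two independent decay rates, which suffice to encode the boundedness problem for matrix products.

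Theorem 1 covers clusterings that change with the active matrix. It does not cover the weaker requirement that the state approach some unspecified, time-dependent partition into four groups, and we do not know whether that is decidable. We also do not know whether Theorem 2 holds for undirected matrices without self-loops.
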